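\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\vin}{v_{\mathit{in}}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Solve}{\textsc{Solve}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Complexity of Approximate Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tester interacts with a non-deterministic finite-state system, observes its state, and tries to visit as many coverage goals as it can. Deciding how large the guaranteed number $\val$ of goals is, is PSPACE-complete, and the problem is known to drop to coNP if the system can always be reset. We show that the drop occurs for every system once a logarithmic factor is given up. Our main result is a polynomial-time tester with an NP oracle that guarantees $\Omega(\val/(\log\val\,(\log\log\val)^2))$ goals. Using a recent lemma of Belgi and Nutov, we show that approximating $\val$ within a sufficiently large multiple of $\log\val$ is coNP-complete. The factor $\log^{1-\eps}\val$ is PSPACE-hard under quasi-polynomial reductions. The exponential memory needed by the system collapses too. In a game with $n$ vertices, restricting it to $K$ memory states costs a factor $n^{1/(K+1)}$ in the worst case, up to factors polynomial in $K$ and $\log(n\cdot\val)$.
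\end{abstract}

\section{Introduction}

The quality of a test is commonly measured by the number of coverage goals that it exercises. When the system under test is non-deterministic, a test is a strategy in a game on the state graph: the tester supplies inputs, and the system resolves the remaining choices~\cite{Yannakakis}. The \emph{value} $\val$ of the game is the number of distinct goals that the tester can be sure to visit. The basic algorithmic task is to produce a tester whose guarantee is close to $\val$.

Chatterjee, de Alfaro and Majumdar~\cite{CAM} determined the complexity of the exact problem. It is PSPACE-complete in general, and coNP-complete if the tester can always force a return to the initial state. The reason for the difference is structural. With resets, the system may as well choose one set of goals in advance and stay inside it, and this set is a short witness that the value is small. Without resets, the best move depends on the goals already seen, and both players can need exponential memory~\cite{FH}. A user of a testing tool rarely needs the exact optimum, however. We ask how much of this difficulty remains if approximate coverage is enough, and find that the answer changes at a logarithmic factor.

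Our main result concerns test generation. We give a tester that runs in polynomial time with an NP oracle, that is, with calls to a SAT solver, and visits
\[
\Omega\!\left(\frac{\val}{\log\val\,(\log\log\val)^2}\right)
\]
goals in every game and against every behavior of the system (Theorem~\ref{thm:tester}). The model is that of~\cite{CAM}: the graph is given explicitly and the tester sees the current state. No reset is assumed, and the loss does not depend on the size of the graph or on the total number of goals. The oracle cannot be dispensed with unless $\mathrm{P}=\mathrm{NP}$.

We then locate the point at which the complexity of the value changes. For a sufficiently large constant $C$, approximation within $C\log\val$ is coNP-complete (Theorem~\ref{thm:conp}). At this accuracy, arbitrary systems are exactly as hard as systems with resets. For every $0<\eps<1$, approximation within $\log^{1-\eps}\val$ is PSPACE-hard under quasi-polynomial reductions (Theorem~\ref{thm:pspace}). The same reduction shows that the exponent of the logarithm in our tester is optimal, unless PSPACE lies in the second level of the quasi-polynomial hierarchy.

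Last, we determine how much the system has to remember in order to keep the coverage low. Polynomial memory costs it a factor $\Theta(\log\val)$ in the worst case (Theorem~\ref{thm:polymem}). On graphs with $n$ vertices, $K$ memory states cost a factor $n^{1/(K+1)}$ in the worst case, up to factors polynomial in $K$ and $\log(n\cdot\val)$ (Theorem~\ref{thm:fewstates}). Thus a sublogarithmic factor requires superpolynomial memory, whereas a polylogarithmic factor requires only $\Theta(\log n/\log\log n)$ states.

Exact coverage games have been studied further under the name of generalized reachability~\cite{FH,Bose}, and for the case where every state is its own goal~\cite{Wang}. We know of no earlier upper bound for their approximation that improves on PSPACE. The closest work concerns models without an adversary. Chekuri and P\'al~\cite{CP} obtained a logarithmic factor for submodular orienteering in quasi-polynomial time, and Rohwedder and Zenklusen~\cite{RZ} extended this to Markov decision processes. Our recursion takes from these papers the idea of paying again for a prefix of the play at each of logarithmically many scales. Rohwedder~\cite{Roh} reached a subpolynomial factor for orienteering in polynomial time by limiting the overlap of subproblems. Belgi and Nutov~\cite{BN} reached a logarithmic factor by a lemma on rewriting histories, which builds on an exchange operation that they credit to Hajiaghayi and Yun. We use their lemma to remove the $\log\log$ factors from the upper bounds of Theorems~\ref{thm:conp} and~\ref{thm:polymem}. That application yields no tester, because the rule to which we apply the lemma is PSPACE-hard to evaluate. Theorems~\ref{thm:tester} and~\ref{thm:fewstates} are proved from first principles.

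The tester also respects any given bound on the length of a test. If the system can be restarted, polylogarithmically many of its tests cover as many goals as one optimal test guarantees. We derive these extensions in Section~\ref{sec:ext}.

\section{Definitions}

This section recalls the model of~\cite{CAM} and introduces the approximate problems. Logarithms are binary, and in asymptotic bounds they are taken to be at least~$1$.

\begin{definition}[Labeled game graphs]
A \emph{labeled game graph} $\G=((V,E),(V_1,V_2),\vin,\AP,\lab)$ has a finite directed graph $(V,E)$ in which every vertex has a successor, a partition $(V_1,V_2)$ of $V$, an initial vertex $\vin$, a finite set $\AP$ of propositions, and a labeling $\lab:V\to 2^{\AP}$. We write $n=|V|$.
\end{definition}

\noindent{\bf Plays, strategies and value.}
Player~1 is the tester, player~2 is the system, and the propositions are the coverage goals. A \emph{play} is an infinite path from $\vin$. It \emph{visits} the propositions that label its vertices. A \emph{strategy} of player~$i$ assigns a successor to each finite path that ends in $V_i$. The \emph{value} $\val=\val(\G)$ is the largest $m$ such that some strategy of player~1 makes every play visit at least $m$ propositions. This is a reachability game on $V\times 2^{\AP}$, so it is determined: player~2 can keep every play to at most $\val$ propositions.

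We say that \emph{player~2 can force at $v$} a successor with some property if either $v\in V_1$ and all successors of $v$ have the property, or $v\in V_2$ and at least one has it.

\medskip\noindent{\bf Memory.}
A \emph{$K$-state strategy} of player~2 has a set of $K$ memory states, one of them initial. The state is updated as a function of the old state and the edge just taken. The move is a function of the state and the current vertex.

\medskip\noindent{\bf The approximate coverage problem.}
Let $\rho(m)\geq 1$. The \emph{$\rho$-approximate coverage problem} takes $\G$ and $2\leq m\leq|\AP|$. The answer must be ``Yes'' if $\val>\rho(m)\,m$ and ``No'' if $\val\leq m$. The problem is in coNP if some polynomial-time verifier accepts a polynomial-size witness for each No instance, and accepts none for any Yes instance.

\medskip\noindent{\bf The approximate test generation problem.}
A \emph{tester} is a deterministic algorithm that receives $\G$ and the play so far, and outputs the next move of player~1. It has \emph{factor} $\rho$ if, in every game with $\val\geq1$, every resulting play visits at least $\val/\rho(\val)$ propositions.

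\medskip
All our upper bounds on the value are witnessed by the following object. Player~2 stays inside a set $S$ of propositions, but may replace $S$ by paying for the new elements out of a budget $r$. The end components used in~\cite{CAM} correspond to the case $r=0$.

\begin{definition}[Budgeted traps]
A \emph{budgeted trap} is a finite set of triples $(v,S,r)$, with $\lab(v)\subseteq S\subseteq\AP$ and $r\in\mathbb{N}$, such that:
\begin{enumerate}
\item some triple has $v=\vin$; and
\item for each triple $(v,S,r)$, player~2 can force at $v$ a successor $u$ that has a triple $(u,S',r')$ with $r'+|S'\setminus S|\leq r$.
\end{enumerate}
Its \emph{bound} is the least value of $|S|+r$ over its triples $(\vin,S,r)$.
\end{definition}

\begin{lemma}\label{lem:trap}
The value is at most the bound of any budgeted trap. Player~2 can enforce this bound with one memory state for each triple.
\end{lemma}
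\begin{proof}
Player~2 starts in a triple that attains the bound, and follows condition~2. Every visited proposition lies in the first set $S$ or in one of the differences $S'\setminus S$. The sizes of these differences sum to at most the first budget.
\end{proof}

\section{The Complexity of Approximate Test Generation}

In this section we prove the main result. Subsection~\ref{sub:cert} defines a hierarchical kind of budgeted trap, called a certificate. Subsection~\ref{sub:tester} gives a greedy search for a certificate, and turns a failed search into a strategy of player~1.

\begin{theorem}\label{thm:tester}
There is a function $\alpha(m)=O(\log m\,(\log\log m)^2)$ and a deterministic polynomial-time algorithm with an NP oracle that, given a labeled game graph and $2\leq m\leq|\AP|+1$, does one of the following.
\begin{enumerate}
\item It outputs a budgeted trap with bound at most $\alpha(m)\,m$.
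\item It reports that $\val\geq m$. In this case the moves of a strategy that visits at least $m$ propositions can be computed in polynomial time with an NP oracle.
\end{enumerate}
Consequently, some polynomial-time tester with an NP oracle has factor $O(\log\val\,(\log\log\val)^2)$.
\end{theorem}

The idea is to measure time by the number of propositions visited, and to divide time into nested blocks. In a block, player~2 forgets the propositions seen earlier in the parent block, and pays for a substitute set from a list. With one substitute for each vertex at each level, the resulting tree would have quasi-polynomial size. We therefore choose the substitutes greedily and divide them into a few classes. A higher class has more members, but each of them is responsible for far fewer vertices. Player~2 pays again whenever it moves to a lower class.

\medskip\noindent{\bf Parameters.}
Fix $\G$ and $m\geq2$, and put
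\[
\lambda=\lceil\log m\rceil,\qquad s=\lceil\log\lambda\rceil+1,\qquad b=2s.
\]
Let $h$ be least with $b^h\geq m$, so that $1\leq h\leq\lambda$ and $b^h<bm$. Put $\alpha(m)=4hb^2$. Let $q$ be the least positive integer with $q^\lambda>nm$, and put $R=bqs$. Since $q\leq2(q-1)$, we have $q^\lambda\leq2^\lambda nm\leq 2nm^2$. Hence $s^h$ and $R^h$ are polynomial in $n$ and $m$.

\subsection{Certificates}\label{sub:cert}

A \emph{position} is a pair $(v,t)\in V\times\mathbb{N}$, and $t$ is its \emph{count}. A \emph{block of level $d$}, for $0\leq d\leq h$, is an integer interval $[a,a+b^d)\subseteq[0,b^h)$ with $b^d\mid a$. For $d\geq1$ it splits into $b$ \emph{children} of level $d-1$. In the next definition, $S$ is a set of propositions already paid for, and $X$ is a set of exits.

\begin{definition}[Certificates]
Let $I$ be a block of level $d$, let $S\subseteq\AP$, and let $X$ be a set of positions. We define \emph{$(I,S,X)$-certificates} by induction on $d$. Each has a \emph{size} and a \emph{region}, which is a subset of $V\times(I\cap[0,m))$.
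\begin{enumerate}
\item If $I=\{t\}$, a certificate is just its region $Z$, and its size is $|Z|$. Every $(v,t)\in Z$ must satisfy at least one of the following:
\begin{enumerate}
\item[(a)] $(v,t+1)\in X$;
\item[(b)] $\lab(v)\subseteq S$, and player~2 can force at $v$ a successor $u$ with $(u,t)\in Z\cup X$.
\end{enumerate}
\item If $d\geq1$, a certificate is a list of \emph{members} $(J,i,B,C)$. Here $J$ is a child of $I$, the \emph{class} $i$ lies in $\{0,\ldots,s-1\}$, the set $B\subseteq\AP$ has at most $\min J-\min I$ elements, and $C$ is a $(J,S\cup B,X_{J,i})$-certificate with nonempty region. The set $X_{J,i}$ is the union of $X$, the regions of the members whose block is later than $J$, and the regions of the members with block $J$ and class less than $i$. The region of the list is the union of the regions of its members, and its size is the sum of their sizes.
\end{enumerate}
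A \emph{full certificate} is a $([0,b^h),\emptyset,\emptyset)$-certificate whose region contains $(\vin,0)$.
\end{definition}

We view a full certificate as a tree of height $h$ whose leaves are the certificates of level~$0$. A leaf $\ell$ is a $(\{t_\ell\},S_\ell,X_\ell)$-certificate with region $Z_\ell$. For leaves whose lowest common ancestor has level $d$, put $\delta(\ell,\ell')=b^d-1$. This is a metric. The bounds on the sets $B$ telescope along a branch, so
\begin{equation}\label{eq:sets}
|S_\ell|\leq t_\ell<m\qquad\text{and}\qquad|S_{\ell'}\setminus S_\ell|\leq\delta(\ell,\ell').
\end{equation}

\begin{lemma}\label{lem:flat}
From a full certificate one can compute in polynomial time a set $Q_v$ of leaves for each vertex $v$, and an integer $0\leq r(\ell)\leq3hb^2m$ for each leaf $\ell$, such that:
\begin{enumerate}
\item $Q_{\vin}\neq\emptyset$, and $\lab(v)\subseteq S_\ell$ for all $\ell\in Q_v$;
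\item if $\ell\in Q_v$, then player~2 can force at $v$ a successor $u$ for which some $\ell'\in Q_u$ satisfies $r(\ell')+\delta(\ell,\ell')\leq r(\ell)$.
\end{enumerate}
In particular, the triples $(v,S_\ell,r(\ell))$ with $\ell\in Q_v$ form a budgeted trap with bound at most $\alpha(m)\,m$.
\end{lemma}
\begin{proof}
Let $i_d(\ell)$ be the class of the member that contains $\ell$ in the ancestor of $\ell$ at level $d$. For $0<t<m$, let $e(t)$ be the level of the smallest block containing $t-1$ and $t$. Define
\[
r(\ell)=2\sum_{d=1}^{h}i_d(\ell)\,b^d+\sum_{t_\ell<t<m}2b^{e(t)+1}.
\]
Since $2(s-1)<b-1$, for every $d\geq 0$ we have
\begin{equation}\label{eq:geom}
2(s-1)(b+b^2+\cdots+b^d)\leq b^{d+1}.
\end{equation}
So the first term of $r$ is at most $b^{h+1}\leq b^2m$. If $e(t)=d$ then $b^{d-1}\mid t$, so the second term is at most $\sum_{d=1}^h(m/b^{d-1})\,2b^{d+1}=2hb^2m$. This gives the bound on $r$.

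Write $\ell\leadsto\ell'$ if $r(\ell')+\delta(\ell,\ell')\leq r(\ell)$. This relation is reflexive and transitive. We claim that a position of $X_\ell$ with count $t_\ell$ or $t_\ell+1$ lies in some $Z_{\ell'}$ with $\ell\leadsto\ell'$. The exit set of the root is empty, so the position was added to the exit set at some ancestor of $\ell$, say of level $d$. It lies in the region of a leaf $\ell'$ of another member of that ancestor, and $\delta(\ell,\ell')<b^d$. There are two cases.
\begin{itemize}
\item The two members have the same block, and $i_d(\ell')<i_d(\ell)$. By~\eqref{eq:geom}, passing from $\ell$ to $\ell'$ lowers the first term of $r$ by at least $2b^d-b^d$. The second term does not grow.
\item The member of $\ell'$ has a later block. Then $t_{\ell'}=t_\ell+1$ and $e(t_{\ell'})=d$. The second term drops by $2b^{d+1}$, and by~\eqref{eq:geom} the first grows by at most $b^{d+1}$.
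\end{itemize}
This proves the claim.

Let $Q_v$ consist of the leaves $\ell$ for which $(v,t_\ell)$ lies in $Z_\ell$ and satisfies~(b). Whenever $(v,t_\ell)\in Z_\ell$, there is $\ell'\in Q_v$ with $\ell\leadsto\ell'$. Indeed, as long as (b) fails, (a) holds, and the claim moves us to a leaf whose region contains $v$ with the next count. This stops because counts are less than $m$. Applying this to $(\vin,0)$ gives the first assertion. For the second, (b) gives a successor $u$ with $(u,t_\ell)\in Z_\ell\cup X_\ell$. We apply the claim if this position is in $X_\ell$, and then pass to $Q_u$ as just described. The last statement follows from~\eqref{eq:sets}.
\end{proof}

\subsection{The tester}\label{sub:tester}

A \emph{call} is a tuple $c=(I,S,X,D,M)$, where $D\subseteq V\times(I\cap[0,m))$ is its \emph{domain} and $M$ is an integer with $|D|\leq M\leq nm$. Its level $d$ is that of $I$. Put
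\[
M_0=M,\qquad M_{i+1}=\lfloor M/q^{2^i}\rfloor\quad(0\leq i<s).
\]
Since $2^{s-1}\geq\lambda$, we have $M_s=0$. The procedure $\Solve(c)$ is as follows.
\begin{enumerate}
\item \emph{Level $0$.} Start with $Z=D$. While some position of $Z$ violates both (a) and (b), delete it. Return $Z$.
\item \emph{Level $d\geq1$.} Start with the empty list. Take the children $J$ of $I$ from last to first, and for each $J$ take $i=0,\ldots,s-1$ in order. At this point $X_{J,i}$ is already determined. Keep adding members $(J,i,B,C)$ as long as there is one such that $C$ has size at most $R^{d-1}M_i^2$, its region lies in $D$, and more than $M_{i+1}$ of its positions lie outside the regions of the members chosen so far.
\end{enumerate}
All ties are broken lexicographically. We write $Z(c)$ for the region of the certificate returned.

\begin{lemma}\label{lem:solve}
$\Solve(c)$ runs in polynomial time with an NP oracle. It returns an $(I,S,X)$-certificate of size at most $R^dM^2$ with $Z(c)\subseteq D$.
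\end{lemma}
\begin{proof}
At level~$0$ the size is at most $M\leq M^2$. Let $d\geq1$. Every member of class $i$ adds more than $M/q^{2^i}$ positions of $D$, so there are at most $q^{2^i}$ such members for each $J$. For $i=0$ their total size is at most $qR^{d-1}M^2$. For $i\geq1$ we have $M_i^2\leq M^2/q^{2^i}$, so it is at most $R^{d-1}M^2$. The sum over $b$ children and $s$ classes is at most $R^dM^2$.

A certificate can be written down and checked in time polynomial in its size and in that of $\G$, and all sizes are at most $R^h(nm)^2$. Hence the next member can be found with an NP oracle. At most $nm$ members are added.
\end{proof}

Note that $\Solve$ does not call itself. The recursion is carried out by the tester, and only for the propositions that the play has actually visited.

\medskip\noindent{\bf Situations.}
A \emph{situation} is a pair $(v,A)$, where $A=(p_1,\ldots,p_t)$ is a list of distinct propositions. Its position is $(v,t)$. We follow a play as a sequence of situations, starting from $\vin$ and the empty list. If $\lab(v)$ contains a proposition missing from $A$, the next step is a \emph{record}: the first such proposition is appended and $v$ is unchanged. Otherwise the next step is a \emph{move}: the owner of $v$ chooses a successor and $A$ is unchanged. Every recorded proposition has been visited, so it suffices for player~1 to reach count $m$.

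\medskip\noindent{\bf Subcalls.}
A call $c=(I,S,X,D,M)$ \emph{fits} $(v,A)$ if $t\in I$ and $S=\{p_1,\ldots,p_{\min I}\}$. Suppose that $c$ fits and has level at least $1$. Let $J$ be the child of $I$ containing $t$, and let $S'=\{p_1,\ldots,p_{\min J}\}$. In the output of $\Solve(c)$, let $Y_i$ be the union of the regions of the members with block $J$ and class at most $i$. Define the \emph{subcalls} $c_0,\ldots,c_{s-1}$ by
\[
D_0=D\cap(V\times J),\qquad c_i=(J,S',X_{J,i},D_i,M_i),\qquad D_{i+1}=Z(c_i)\setminus Y_i.
\]
They fit the situation, and depend on it only through $J$ and $S'$.

\begin{lemma}\label{lem:nest}
We have $|D_i|\leq M_i$ for $0\leq i\leq s$. Thus the subcalls are calls, and $D_0\supseteq D_1\supseteq\cdots\supseteq D_s=\emptyset$.
\end{lemma}
\begin{proof}
The bound is clear for $i=0$. Suppose it holds for some $i<s$. By Lemma~\ref{lem:solve}, $\Solve(c_i)$ returns a $(J,S',X_{J,i})$-certificate $C$ of size at most $R^{d-1}M_i^2$, with region $Z(c_i)\subseteq D_i\subseteq D$. Also $|S'\setminus S|=\min J-\min I$. If $|Z(c_i)\setminus Y_i|>M_{i+1}$, then $(J,i,S'\setminus S,C)$ could still have been added when $\Solve(c)$ finished with the pair $(J,i)$. Hence $|D_{i+1}|\leq M_{i+1}$.
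\end{proof}

\noindent{\bf Ranks.}
Let $c$ fit a situation. If $c$ has level $0$, the situation is \emph{live in $c$} if $\Solve(c)$ deletes its position. Its \emph{rank} is $j$ if this is the $j$-th deletion. At a higher level, the situation is live in $c$ if it is live in some subcall $c_i$. Its rank is then the least such $i$, followed by its rank in $c_i$. Ranks are ordered lexicographically.

\begin{lemma}\label{lem:live}
Let $c=(I,S,X,D,M)$ fit a situation with position $x$.
\begin{enumerate}
\item If $x\in D\setminus Z(c)$, then the situation is live in $c$.
\item If the situation is live in $c$, then player~1 can ensure that the position $y$ of the next situation is not in $X$, and that the following holds if $y\in D$: the next situation is live in $c$, and has smaller rank in $c$ if the step is a move.
\end{enumerate}
\end{lemma}
\begin{proof}
Each assertion is proved by induction on the level.
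\begin{enumerate}
\item At level $0$ this is the definition. At a higher level, $x\in D_0$ and $D_s=\emptyset$, so $x\in D_i\setminus D_{i+1}$ for some $i<s$. As $Y_i\subseteq Z(c)$, we have $x\notin Y_i$, and therefore $x\in D_i\setminus Z(c_i)$. By induction the situation is live in $c_i$.

\item Let the level be $0$ and $x=(v,t)$. Here $S$ is the set of all recorded propositions. Let $Z$ be the current set at the time $x$ was deleted. If the step is a record, then $y=(v,t+1)$ is outside $D$, and it is outside $X$ because (a) failed. If the step is a move, then $\lab(v)\subseteq S$. Since (b) failed, player~1 can ensure $y\notin Z\cup X$. So if $y\in D$, it was deleted before $x$.

At a higher level, let $i$ be the first entry of the rank, and let player~1 act as the induction hypothesis prescribes for $c_i$. Then $y\notin X_{J,i}$, and in particular $y\notin X$. Suppose that $y\in D$, so that $c$ fits the next situation. There are three cases.
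\begin{itemize}
\item \emph{The count of $y$ is not in $J$.} The step is a record, and the count lies in a later child $J'$. Since $X_{J,i}$ contains $Z(c)\cap(V\times J')$, we have $y\in D\setminus Z(c)$. The first assertion applies.
\item \emph{$y\in D_i$.} The subcalls are unchanged. By induction the next situation is live in $c_i$, with smaller rank there if the step is a move. The same then holds in $c$.
\item \emph{$y\in D_0\setminus D_i$.} The subcalls are again unchanged, and $y\in D_j\setminus D_{j+1}$ for some $j<i$. Since $Y_j\subseteq X_{J,i}$, we have $y\notin Y_j$, and so $y\in D_j\setminus Z(c_j)$. By the first assertion the next situation is live in $c_j$. Its rank in $c$ begins with an entry less than $i$.\qedhere
\end{itemize}
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tester}]
Run $\Solve$ on the call
\[
c=\big([0,b^h),\ \emptyset,\ \emptyset,\ V\times[0,m),\ nm\big).
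\]
If $(\vin,0)\in Z(c)$, the output is a full certificate, and Lemma~\ref{lem:flat} gives the budgeted trap.

Otherwise the initial situation is live in $c$, by Lemma~\ref{lem:live}. By the same lemma, player~1 can keep the situation live while the count is less than $m$, and lower the rank at every move. There are at most $s^hn$ ranks, so a record occurs after at most $s^hn$ consecutive moves. Hence the count reaches $m$.

To compute a move, build the tree of subcalls for the current situation. It has at most $(h+1)s^h$ nodes, and each needs one run of $\Solve$. The rank identifies a call of level $0$, and the deletions in that call give the move.

For the last statement, assume $\val\geq1$ and run the algorithm for $m=2,\ldots,|\AP|+1$. Let $m^*$ be the largest $m$ with the second outcome, and play its strategy. If there is none, put $m^*=1$ and play a reachability strategy towards the labeled vertices. In both cases $m^*\leq\val\leq|\AP|$, and the run for $m^*+1$ shows that $\val\leq2m^*\alpha(m^*+1)$.
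\end{proof}

\section{The Complexity of the Approximate Coverage Problem}

We now turn to the decision problem. Subsection~\ref{sub:above} treats factors that are at least logarithmic, and Subsection~\ref{sub:below} treats smaller ones.

\subsection{Logarithmic and larger factors}\label{sub:above}

Theorem~\ref{thm:tester}, applied with $m+1$, already puts the problem in coNP for a factor $O(\log m\,(\log\log m)^2)$. To reach $O(\log m)$ we use the following result. For words $w,w'$ of equal length, let $\Delta(w,w')$ be that length minus the length of their longest common prefix.

\begin{lemma}[{Belgi and Nutov \cite[Lemma~6]{BN}}]\label{lem:bn}
Let $N\geq2$ be a power of two. Consider a nonempty prefix-closed set of words over a finite alphabet $\Sigma$, called legal words. There is a graph with layers $0,\ldots,N$, of size polynomial in $|\Sigma|$ and $N$, with the following properties.
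\begin{enumerate}
\item Each node in layer $t$ stores a legal word of length $t$. The initial node stores the empty word.
\item A node that stores $w$ in layer $t<N$ has exactly one transition for each letter $z$ such that $wz$ is legal. It leads to a node of layer $t+1$ whose word $w'$ ends in $z$, and it has cost $1+\Delta(wz,w')$.
\item Every path from the initial node has total cost $O(N\log N)$, independently of $\Sigma$.
\end{enumerate}
\end{lemma}

In~\cite{BN} the graph is constructed in polynomial time from a rule that lists the legal next letters. We treat the rule as an oracle and use only the resulting bound on the size.

\begin{theorem}\label{thm:conp}
There is a constant $C$ such that the $\rho$-approximate coverage problem is in coNP whenever $\rho(m)\geq C\log m$. The problem is coNP-hard whenever $\rho(m)=O(2^{\log^{1-\eps}m})$ for some $0<\eps<1$, even for games in which every play returns to $\vin$ infinitely often. In particular, it is coNP-complete for $\rho(m)=C\log m$.
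\end{theorem}
\begin{proof}
We treat membership and hardness in turn.
\begin{enumerate}
\item \emph{In coNP.} Let $\val\leq m$. We construct a budgeted trap of polynomial size with bound $O(m\log m)$. It can be checked in polynomial time, so by Lemma~\ref{lem:trap} it is the required witness.

Call $(v,S)$ \emph{safe} if, starting at $v$, player~2 can ensure that $S$ and the visited propositions together number at most $m$. Let $\Sigma=V\times\AP$. A word $(v_1,p_1)\cdots(v_t,p_t)$ is legal if the $p_j$ are distinct and $(v_j,\{p_1,\ldots,p_j\})$ is safe for every $j$. Legal words have length at most $m$. Apply Lemma~\ref{lem:bn} with $m<N\leq2m$, and keep the nodes reachable from the initial node $x_0$. For a node $x$, let $S_x$ be the set of propositions in its word, and let $r_x$ be the largest cost of a path from $x$. A transition from $x$ to $y$ costs at least $|S_y\setminus S_x|$. Hence $r_y+|S_y\setminus S_x|\leq r_x$ whenever $y$ is reachable from $x$.

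We claim that if $(u,S_x)$ is safe, then some $y$ reachable from $x$ has $(u,S_y)$ safe and $\lab(u)\subseteq S_y$. If $p\in\lab(u)\setminus S_x$, then $(u,S_x\cup\{p\})$ is safe, so $x$ has a transition on $(u,p)$. Its target $x'$ stores a legal word ending in $(u,p)$, so $(u,S_{x'})$ is safe. Repeating this proves the claim, as the words get longer each time.

Take all triples $(v,S_x,r_x)$ with $(v,S_x)$ safe and $\lab(v)\subseteq S_x$. For such a triple, player~2 can force at $v$ a successor $u$ with $(u,S_x)$ safe, and the claim supplies the next triple. The claim applied to $(\vin,\emptyset)$ supplies the first triple. The bound is at most $r_{x_0}=O(m\log m)$.

\item \emph{coNP-hardness.} Dinur and Safra~\cite{DS} showed that the following is NP-hard for every fixed $0<\eps'<1$. Given a monotone formula of size $N$ and a number $m\leq N$, distinguish the case that it has a satisfying assignment with at most $m$ true variables from the case that every satisfying assignment has more than $gm$, where $g=2^{\log^{1-\eps'}N}$.

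Turn the formula into a game that starts at its root. Player~1 owns the conjunctions and player~2 the disjunctions. Each leaf is labeled with its variable and leads back to the root. Given a satisfying assignment, player~2 can stay on true subformulas. Conversely, as long as the set of visited variables does not satisfy the formula, player~1 can stay on subformulas that it falsifies, and so reach a new variable. Thus $\val$ is the least size of a satisfying assignment. Take $\eps'=\eps/2$.\qedhere
\end{enumerate}
\end{proof}

\noindent{\bf Necessity of the oracle.}
In the last reduction, give player~1 an initial choice between the game of the formula and a sink with $\lceil\sqrt g\,\rceil m$ propositions. For large $N$, a tester with a polylogarithmic factor must choose the sink in the first case and the formula in the second. So no such tester runs in polynomial time without an oracle, unless $\mathrm{P}=\mathrm{NP}$.

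\subsection{Sublogarithmic factors}\label{sub:below}

We amplify a constant gap by composing a reduction with itself, so that each level adds to the gap. This plan is that of Halperin and Krauthgamer~\cite{HK} for group Steiner trees.

\medskip\noindent{\bf Replay gadgets.}
A \emph{gadget} is an acyclic game graph with one entry and one exit. It becomes a game when a self-loop is added at the exit. Fix a set $\mathcal O$ of $N\geq2$ indices. Gadgets of depth $d$ have propositions in $(\mathcal O\times\{0,1\})^d$. We write $(o,\beta)F$ for a fresh copy of a gadget $F$ in which every proposition is prefixed with $(o,\beta)$.

Let $H_0$ be a single vertex labeled with the empty word. In $H_d$, for each $o\in\mathcal O$ in turn, player~2 chooses a bit $\beta$ and the play passes through $(o,\beta)H_{d-1}$. The set of propositions on a path through $H_d$ is called a \emph{$d$-pattern}. It has exactly $N^d$ elements.

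\begin{theorem}\label{thm:pspace}
For every $0<\eps<1$, the $\rho$-approximate coverage problem with $\rho(m)=\log^{1-\eps}m$ is PSPACE-hard under deterministic quasi-polynomial-time reductions.
\end{theorem}
\begin{proof}
Condon, Feigenbaum, Lund and Shor~\cite{CFLS} showed that the following is PSPACE-hard for some constant $\gamma>0$. Given a quantified 3-CNF formula $\Phi$, distinguish the case that $\Phi$ is true from the case that the universal player can falsify at least a fraction $\gamma$ of the clauses. We may assume that every variable occurs and every clause has three occurrences of literals. Let $\mathcal O$ be the set of these $N$ occurrences.

Put $G_0=H_0$. The gadget $G_d$ has two parts.
\begin{itemize}
\item The variables are taken in the order of quantification. Player~1 chooses the value $\beta$ of a universal variable, and player~2 that of an existential one. The play then passes through $(o,\beta)G_{d-1}$ for each occurrence $o$ of the variable.
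\item For each clause in turn, player~2 chooses one of its occurrences $o$. The play passes through $(o,\beta)H_{d-1}$, where $\beta$ is the value that makes the literal at $o$ true.
\end{itemize}
The gadget has $(O(N))^d$ vertices. We bound its value by induction on $d$.
\begin{enumerate}
\item \emph{If $\Phi$ is true, player~2 can make the visited set a $d$-pattern.} In the first part it follows a winning strategy for $\Phi$, and produces a $(d-1)$-pattern in each copy of $G_{d-1}$. Together these form a $d$-pattern. In the second part it chooses a true occurrence $o$ in each clause and retraces the pattern of $o$. Hence $\val(G_d)\leq N^d$.
\item \emph{In the other case, $\val(G_d)\geq N^d(1+\gamma d/3)$.} Player~1 falsifies at least $\gamma N/3$ clauses, and plays optimally in each of the $N$ copies of $G_{d-1}$ on the play. Each falsified clause contributes $N^{d-1}$ propositions with a prefix that occurs nowhere else on the play. So $\val(G_d)\geq N\,\val(G_{d-1})+\gamma N^d/3$.
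\end{enumerate}
Take $d=\lceil((3/\gamma)\log N)^{1/\eps}\rceil$ and $m=N^d$. Then $\gamma d/3\geq(d\log N)^{1-\eps}=\log^{1-\eps}m$, and $G_d$ can be built in quasi-polynomial time.
\end{proof}

\noindent{\bf Optimality of the tester.}
Suppose that a polynomial-time tester with an NP oracle had factor $O(\log^{1-\eps}\val)$. Use the reduction with $\eps/2$, and note that $\val(G_d)\leq(2N)^d\leq m^2$. For large $N$, the formula is true if and only if some play against this tester visits at most $m$ propositions. Such a play can be guessed and checked. So PSPACE would be contained in non-deterministic quasi-polynomial time with an NP oracle.

\section{The Memory Requirements of Approximate Coverage}

In this section we bound what player~2 loses when its memory is limited. Subsection~\ref{sub:poly} treats polynomial memory, and Subsection~\ref{sub:few} treats a small number of states.

\subsection{Polynomial memory}\label{sub:poly}

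\begin{theorem}\label{thm:polymem}
In every game with $\val\geq2$, player~2 can keep the coverage to $O(\val\log\val)$ with a number of memory states polynomial in the size of the game. For every constant $c$, there are games of arbitrarily large value, with $|\AP|\leq n$, in which every strategy of player~2 with at most $n^c$ states allows coverage $\Omega(\val\log\val)$. The last implicit constant depends on $c$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:trap} and the trap built for Theorem~\ref{thm:conp}.

For the lower bound, let $\mathcal O=\{1,\ldots,N\}$ and $F_0=H_0$. In $F_d$, for $o=1,\ldots,N$, player~1 chooses a bit $\beta$ and the play passes through $(o,\beta)F_{d-1}$. After that it passes through $H_d$. We call the $N$ outermost bits chosen by player~2 in this $H_d$ its \emph{guesses} of the $N$ bits of player~1. The game $F_d$ has at most $(7N)^d$ vertices. Its value is $N^d$, since player~2 can retrace the pattern already visited.

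Fix a $K$-state strategy with $\ln K\leq d(N-1)/16$, and let player~1 choose all its bits independently and uniformly. The play passes through $N^d$ copies of $F_0$ in the first parts of the gadgets. Index these visits by $a\in\mathcal O^d$. Let $e(a)$ be the total number of wrong guesses in the copies of $F_1,\ldots,F_d$ that enclose visit $a$.

A wrong guess in a copy of $F_j$ contributes $N^{j-1}$ propositions. The first pair in which they disagree with the choices of player~1 identifies the guess, so these contributions are disjoint from each other and from the $N^d$ visits. The same guess is counted in $e(a)$ for $N^j$ values of $a$. Hence the coverage is at least
\[
N^d+\frac1N\sum_a e(a).
\]

Fix $a$. In the $j$-th enclosing copy, call the bits with index less than $a_j$ \emph{pending}. There are $\nu_a=\sum_j(a_j-1)$ pending bits, and all are guessed after visit $a$. Condition on all other bits of player~1. This fixes the vertex of visit $a$, and the rest of the play is determined by the memory state there. So the vector of guesses for the pending bits is one of at most $K$ fixed vectors. Each fixed vector has a binomial number of errors, with parameters $\nu_a$ and $1/2$. Hoeffding's bound for the expected maximum of $K$ such variables gives
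\[
\mathbb{E}[e(a)]\geq\nu_a/2-\sqrt{\nu_a\ln K/2}.
\]
The average of $\nu_a$ is $\nu=d(N-1)/2$, and $\ln K\leq\nu/8$. By concavity of the square root, the average of $\mathbb{E}[e(a)]$ is at least $\nu/4$. Some play therefore visits at least $N^d(1+\nu/(4N))\geq N^d(1+d/16)$ propositions.

Given $c$, fix $N$ with $(N-1)/16\geq c\ln(7N)$. Then the argument applies to all $K\leq n^c$, and $d=\log\val/\log N$.
\end{proof}

\subsection{Few memory states}\label{sub:few}

A certificate may use polynomially many leaves at one vertex. We show that almost all of them can be discarded. The tool is a random exponential shift, as used by Miller, Peng and Xu~\cite{MPX} to decompose graphs.

\begin{theorem}\label{thm:fewstates}
Let $K\geq1$.
\begin{enumerate}
\item In every game with $\val\geq1$, player~2 has a $K$-state strategy that keeps the coverage to
\[
O\big(K\,n^{1/(K+1)}\log^4(n\cdot\val)\big)\cdot\val .
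\]
\item For every $k>K$ there is a game with value $1$ and at most $k^{K+1}$ vertices in which every $K$-state strategy of player~2 allows coverage at least $k/(2K^3)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove the two bounds in turn.
\begin{enumerate}
\item \emph{Upper bound.} Put $m=\val+1$. Player~1 cannot visit $m$ propositions, so the proof of Theorem~\ref{thm:tester} yields a full certificate. Its number $T$ of nodes is polynomial in $n$ and $m$. Take $Q_v$ and $r$ from Lemma~\ref{lem:flat}.

Give each non-root node $P$ of level $d$ the weight $w_P=b^{d+1}-b^d$. We count a leaf among its own ancestors. Then $\delta(\ell,\ell')$ is the total weight of the ancestors of $\ell'$ that are not ancestors of $\ell$. Put
\[
\theta=\frac{n^{-1/(K+1)}}{2hK},\qquad\Lambda=\frac{\ln(4T)}{\theta}.
\]
Draw independent exponential variables $\xi_P$ of rate $\theta$, and define the \emph{score}
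\[
\phi(\ell)=(1+\Lambda)\,r(\ell)+\sum_{P}w_P(\Lambda-\xi_P),
\]
where $P$ ranges over the $h$ non-root ancestors of $\ell$. Say that $\ell'$ \emph{improves} $\ell$ if $\ell'\neq\ell$ and $\phi(\ell')+\delta(\ell,\ell')\leq\phi(\ell)$. This is a strict partial order. Let $U_v$ be the set of leaves of $Q_v$ that no leaf of $Q_v$ improves. We claim that for $j\geq1$,
\begin{equation}\label{eq:tail}
\Pr[\,|U_v|\geq j+1\,]\leq2\theta hj\cdot\Pr[\,|U_v|\geq j\,].
\end{equation}

Fix an order on the leaves. For a $j$-element set $W\subseteq Q_v$, let $\mathcal{E}_W$ be the event that $W$ consists of the first $j$ elements of $U_v$. These events partition the event $|U_v|\geq j$. Take an outcome in $\mathcal{E}_W$, and add $2$ to $\xi_P$ for each non-root ancestor $P$ of a leaf in $W$. The scores in $W$ all drop by the same amount, and no score drops by more. So the leaves of $W$ remain in $U_v$. Now let $\ell'\in Q_v\setminus W$, and let $\ell\in W$ be nearest to it. Before the shift, $\phi(\ell')-\phi(\ell)>-\delta(\ell,\ell')$. The shift raises this difference by $2\delta(\ell,\ell')$, so afterwards $\ell$ improves $\ell'$.

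The shift therefore maps $\mathcal{E}_W$ into the event $U_v=W$. It changes at most $hj$ coordinates, so it multiplies the density by at least $e^{-2\theta hj}\geq1-2\theta hj$. Summing over $W$ gives $\Pr[|U_v|=j]\geq(1-2\theta hj)\Pr[|U_v|\geq j]$, which is~\eqref{eq:tail}.

Call $v$ \emph{crowded} if $|U_v|>K$. By~\eqref{eq:tail}, the expected number of crowded vertices is at most $n(2\theta hK)^K=n^{1/(K+1)}$. With probability at least $1/2$ there are at most $2n^{1/(K+1)}$ of them. With probability at least $3/4$ all $\xi_P$ are at most $\Lambda$. Fix an outcome with both properties. Each term $w_P(\Lambda-\xi_P)$ then lies in $[0,\Lambda w_P]$. Hence scores are nonnegative, and
\begin{equation}\label{eq:score}
r(\ell')+\delta(\ell,\ell')\leq r(\ell)\quad\text{implies}\quad\phi(\ell')+\delta(\ell,\ell')\leq\phi(\ell).
\end{equation}

At each crowded vertex $v$, replace $U_v$ by a single leaf of least score in $Q_v$. The memory of player~2 at a vertex $v$ is an index into $U_v$, so $K$ states suffice. It starts with any leaf of $U_{\vin}$. From $v$ with leaf $\ell$, it moves as in Lemma~\ref{lem:flat}, which gives a leaf $\ell'\in Q_u$ at the next vertex $u$. It then selects $\ell''\in U_u$ as follows.
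\begin{itemize}
\item If $u$ is not crowded, it takes $\ell''$ equal to $\ell'$ or improving $\ell'$. By~\eqref{eq:score} and~\eqref{eq:sets}, $\phi(\ell'')+|S_{\ell''}\setminus S_\ell|\leq\phi(\ell)$.
\item If $u$ is crowded, it takes the only leaf of $U_u$. Then $\phi(\ell'')\leq\phi(\ell')\leq\phi(\ell)$.
\end{itemize}
The score never increases, and it pays for the propositions added by steps of the first kind. Steps of the second kind only add propositions from one fixed set for each crowded vertex. Every set $S_\ell$ has fewer than $m$ elements, so the coverage is at most
\[
m+\big((1+\Lambda)\,3hb^2m+\Lambda b^h\big)+2n^{1/(K+1)}m.
\]
The bound follows from $h=O(\log m)$, $b^2=O(\log m)$ and $\Lambda=O(hKn^{1/(K+1)}\log(nm))$.

\item \emph{Lower bound.} Player~1 owns $\vin$ and vertices $g_1,\ldots,g_k$. Only the $g_j$ are labeled, with $\lab(g_j)=\{j\}$. Player~2 owns one vertex for each set $W\subseteq\{1,\ldots,k\}$ of size $K+1$. There is an edge from $\vin$ to each $g_j$, and there are edges in both directions between $g_j$ and $W$ when $j\in W$. The game has $1+k+\binom{k}{K+1}\leq k^{K+1}$ vertices. Its value is $1$, as player~2 can always move back.

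Fix a $K$-state strategy. A \emph{configuration} is a pair of a vertex $g_j$ and a memory state that occur together in some play. Each $g_j$ has between $1$ and $K$ configurations. Draw an edge $x\to x'$ if player~1 can lead from $x$ to $x'$ in two moves. Let $z(x)$ be the size of the strongly connected component of $x$, and let $\eta(x)\geq z(x)$ be the largest number of distinct configurations on a walk from $x$. If the edge $x\to x'$ leaves the component of $x$, then $\eta(x')\leq\eta(x)-z(x)$. Let $\eta^*$ be the maximum of $\eta$. Some play visits at least $\eta^*/K$ propositions, so it suffices to show that $k/\eta^*\leq K(K+1)$.

Suppose otherwise. For each $j$, let $x_j$ be a configuration at $g_j$ with least $\eta$, and put $\eta_j=\eta(x_j)$ and $z_j=z(x_j)$. Give $j$ the weight $1/z_j$. The interval $(\eta_j-z_j,\eta_j]$ contains $z_j$ of the integers $1,\ldots,\eta^*$. So for some integer $y$, the indices whose intervals contain $y$ have total weight at least $k/\eta^*>K(K+1)$.

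From these indices, repeatedly select a remaining $j$ with least $z_j$. Discard every $j'$ such that the component of $x_j$ has a configuration at $g_{j'}$, which includes $j$ itself. This removes weight at most $1$. Discard also every $j'$ such that the component of $x_{j'}$ has a configuration at $g_j$. At most $K$ components are involved, and each accounts for weight at most $1$. Each round thus removes weight at most $K+1$, so we can select a set $W$ of $K+1$ indices.

The strategy makes at most $K$ different moves at the vertex $W$, so for some $j\in W$ it never moves from $W$ to $g_j$. Going from $x_j$ through $W$ therefore leads to a configuration $x'$ at some $g_{j'}$ with $j'\in W\setminus\{j\}$. By the choice of $W$, $x'$ is outside the component of $x_j$. Then
\[
\eta_{j'}\leq\eta(x')\leq\eta_j-z_j<y\leq\eta_{j'},
\]
a contradiction.\qedhere
\end{enumerate}
\end{proof}

\noindent{\bf Two special cases.}
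For $K=1$, the worst-case loss of memoryless strategies is $\sqrt n$, up to factors polylogarithmic in $n\cdot\val$. For $K=\lceil\log n/\log\log n\rceil$, the loss is $O(\log^6(n\cdot\val))$. By the second part of the theorem, no $K=o(\log n/\log\log n)$ gives a polylogarithmic loss in all games.

\section{Extensions}\label{sec:ext}

Testing is limited by time as well as by the behavior of the system. We close with two consequences of Theorem~\ref{thm:tester} in this direction, and with the gaps that remain.

\paragraph{Bounded Time.}
Let $\val_k$ be the number of propositions that player~1 can guarantee within $k$ steps. If $m$ propositions can be guaranteed at all, they can be guaranteed within $mn$ steps~\cite{CAM}, so we may assume $k\leq n|\AP|$. Unroll the game into $k+1$ layers and make the last layer absorbing. The result has polynomial size and value $\val_k$. Hence a polynomial-time tester with an NP oracle visits at least $\val_k/\rho$ propositions within the same $k$ steps, where $\rho=O(\log\val_k\,(\log\log\val_k)^2)$.

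\paragraph{Several Tests.}
If the system can be restarted between tests, the loss in coverage can be exchanged for a few more tests. Run the bounded-time tester repeatedly, each time erasing the set $A$ of propositions already visited. The remaining game has $k$-step value between $\val_k-|A|$ and $\val_k$. So each test multiplies a positive deficit $\val_k-|A|$ by at most $1-1/\rho$. After $O(\log^2\val_k\,(\log\log\val_k)^2)$ tests of length $k$, at least $\val_k$ propositions have been visited.

\paragraph{Remaining Gaps.}
Our results fix the exponent of the logarithm at which the complexity changes, but not the lower-order factors. We do not know whether the factor $(\log\log\val)^2$ can be removed from Theorem~\ref{thm:tester}, or whether some factor $o(\log m)$ is still in coNP. By Lemma~\ref{lem:trap} and Theorem~\ref{thm:polymem}, budgeted traps cannot establish the latter.

\end{document}
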